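\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\theta^\star}
\newcommand{\rs}{r^\star}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}_{\theta^\star}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}

\title{A Direct Proof of the Negative Interference Bound\\ in Bayesian Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian learner who holds mistaken beliefs about nuisance parameters can be led away from the true target parameter by their own data. Sloman, Bharti, Martinelli and Kaski (2024) call this \emph{negative interference}. Their main theorem bounds the learner's information gain in terms of the bias of the target likelihood, under a smoothness assumption. We prove it by taking the expectation of a single identity between logarithms, with no intermediate lemma. The identity also shows that the bound is equivalent to the assumption when the divergences in it are finite. We therefore give a short proof of the assumption too: under negative interference, it holds on all small neighborhoods whenever the target likelihood is lower semicontinuous at the true parameter. The other two theorems of that paper need amendment. We give counterexamples to their literal statements and brief proofs of corrected versions.
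\end{abstract}

\section{INTRODUCTION}

Bayesian experimental design ranks actions by the information they are expected to supply \citep{lindley}. When only some parameters are of interest, the learner averages the others out using their prior. If that prior is wrong, an apparently informative action can lower the expected log posterior probability of the truth.

\citet{sloman24} state three theorems about this effect. We regard the first, their Theorem~4.5, as the main one: it supports their explanation of negative interference, and was later adapted to transfer learning \citep{sloman25}. Its proof has three stages. The information gain is decomposed by way of entropies and cross-entropies (their Proposition~4.1). One term is bounded through a second such expansion (their Lemma~A.1). That bound is then substituted into the decomposition.

We show that (i) one pointwise identity replaces all three stages, and also gives a converse (Theorem~\ref{thm:main}), (ii) the hypothesis of the theorem follows from lower semicontinuity and a nondegeneracy condition (Theorem~\ref{thm:smooth}), and (iii) the two remaining theorems, once corrected, follow from the mean value theorem and from convexity (Propositions~\ref{prop:extent} and~\ref{prop:mix}). Item (i) is by itself a complete proof of the main theorem. The original argument is already elementary and rests on the same algebra. Ours is shorter because it recognizes the conclusion as a rearrangement of the hypothesis.

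\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Notation.}
We fix an action $\mathbf{x}$ and a history of observations, and usually omit both. Outcome distributions have densities with respect to a common $\sigma$-finite measure $\mu$, jointly measurable in outcome and parameters. Logarithms are natural, and $0\cdot(\pm\infty)=0$.

\paragraph{General formulation.}
The setting is that of \citet{sloman24}. An outcome $y$ has likelihood $p(y\mid\mathbf{x},\theta,\psi)$. The target parameter $\theta$ lies in a metric space $(\mathscr{T},d)$, and $\psi$ is a nuisance parameter. Data come from a value $\ts$ and a nuisance distribution $Q_\Psi$, while the learner uses a prior $P_{\Theta,\Psi}$. We write
\begin{align*}
q(y)&=\textstyle\int p(y\mid\mathbf{x},\ts,\psi)\,Q_\Psi(d\psi) &&\text{(true outcome density)},\\
f_\theta(y)&=\textstyle\int p(y\mid\mathbf{x},\theta,\psi)\,P_{\Psi\mid\theta}(d\psi) &&\text{(target likelihood)},\\
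m(y)&=\textstyle\int f_\theta(y)\,P_\Theta(d\theta) &&\text{(predictive density)},
\end{align*}
and set $f=f_{\ts}$. The symbol $\E$ and the phrase ``almost surely'' always refer to the distribution $Q$ with density $q$.

\paragraph{Negative interference.}
The \emph{target information gain} is
\[
\rs=\E\log(f/m).
\]
For this to be meaningful, we take the posterior to be defined ($m>0$ almost surely) and the expectation to exist in $[-\infty,\infty]$. The action produces \emph{negative interference} if $\rs<0$. The biases of the target likelihood and of the predictive density are the Kullback--Leibler divergences
\[
\Ds=\E\log(q/f),\qquad \D=\E\log(q/m).
\]
Such a divergence lies in $[0,\infty]$, and vanishes only when the two distributions agree.

\section{RELATED WORK}

\paragraph{Negative interference and negative transfer.}
The problem, the definitions and the statement of the bound are due to \citet{sloman24}. \citet{sloman25} give a version for transfer learning, again under a smoothness assumption, with a proof they describe as adapted from the original. We know of no other proof. \citet{wu} also trace negative transfer to a poor prior, but measure it by predictive loss.

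\paragraph{Inference under misspecification.}
\citet{kleijn} give conditions under which a misspecified posterior concentrates near the Kullback--Leibler minimizers in the support of the prior. Their results concern large samples, whereas the bound studied here concerns one update.

\paragraph{Mixture likelihoods.}
The quantity $\E[f/m]-1$ in our proof of Theorem~\ref{thm:smooth} is the derivative of a mixture log-likelihood in the direction of one component. This is a standard tool in nonparametric mixture estimation \citep{lindsay}, and we apply the idea to the removal of a neighborhood from the prior. The use of $\log t\le t-1$, and the convexity argument behind Proposition~\ref{prop:mix}, are textbook information theory \citep{cover}.

\section{BOUNDING NEGATIVE INTERFERENCE}

Why does the bound hold (Theorem~\ref{thm:main})? When is its hypothesis met (Theorem~\ref{thm:smooth})? What can be proved about the size of the effect and its reduction (Propositions~\ref{prop:extent} and~\ref{prop:mix})? We take these questions in turn.

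\paragraph{The upper bound.}
The bound compares $\ts$ with the parameters outside a ball around it.

\begin{definition}[Prediction without a neighborhood of $\ts$]
For $\epsilon>0$, let $N_\epsilon=\{\theta:d(\theta,\ts)<\epsilon\}$, $w=P_\Theta(N_\epsilon)$ and $v=1-w$. When $v>0$, put
\[
g=\frac1v\int_{\mathscr{T}\setminus N_\epsilon}f_\theta\,P_\Theta(d\theta),
\qquad \Dt=\E\log(q/g).
\]
\end{definition}

\begin{assumption}[Smoothness; \citealp{sloman24}, Assumption~4.4]\label{as:smooth}
The radius $\epsilon$ has $v>0$ and satisfies $\E Z\le0$, where
\[
Z=w\log f+v\log g-\log m.
\]
\end{assumption}

\noindent\emph{Remark.}
The original form is $\E\log m\ge\E[w\log f+v\log g]$. We have moved its terms to one side. The two forms agree when $\E\log m$ is finite. The original implies ours unless its two sides are the same infinity, in which case it is vacuous and does not imply the bound (Appendix~\ref{ap:poly}).

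\medskip
The first assertion below is Theorem~4.5 of \citet{sloman24}. Its proviso says only that the right-hand side is defined. The proof is in Appendix~\ref{ap:main}.

\begin{theorem}[Upper bound on $\rs$, and its converse]\label{thm:main}
If $\epsilon$ satisfies Assumption~\ref{as:smooth}, then
\begin{equation}\label{eq:bound}
\rs\le v\,(\Dt-\Ds),
\end{equation}
provided $\Dt$ and $\Ds$ are not both infinite. Conversely, if $v>0$ and both divergences are finite, then \eqref{eq:bound} implies Assumption~\ref{as:smooth}.
\end{theorem}

The whole argument is to take expectations in
\begin{equation}\label{eq:identity}
\log\frac fm=v\log\frac fg+Z,
\end{equation}
which holds because $w+v=1$. Neither $\D$ nor the entropy of $Q$ enters, so neither needs to be finite.

\paragraph{Conditions for smoothness.}
By the converse, checking the assumption is as hard as checking the bound. \citet{sloman24} observe that the assumption holds for discrete parameters, and motivate it informally for smooth likelihoods. The next theorem gives a sufficient condition that covers continuous parameters. It is proved in Appendix~\ref{ap:smooth}, and is not needed for Theorem~\ref{thm:main}.

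\begin{theorem}[Semicontinuity suffices]\label{thm:smooth}
Suppose that $\theta\mapsto f_\theta(y)$ is lower semicontinuous at $\ts$ for $Q$-almost every $y$. If $\rs<\infty$ and $Q(f\ne m)>0$, then every sufficiently small $\epsilon$ satisfies Assumption~\ref{as:smooth}.
\end{theorem}

Negative interference implies both $\rs<\infty$ and $Q(f\ne m)>0$. In the situation that the bound is meant to explain, lower semicontinuity is therefore enough.

\paragraph{Unbounded interference.}
Let $Q_\Psi$ be indexed by $\phi$ in a closed set $\mathscr{F}\subseteq\mathbb{R}^p$. Let $u=-e_i$ or $u=e_i$ be a signed coordinate vector; these give the two cases of Theorem~4.8 of \citet{sloman24}. That theorem assumes that $u\cdot\phi$ has no maximum on $\mathscr{F}$. It also assumes that, for some $b>0$ and all $\phi\in\mathscr{F}$ with $u\cdot\phi$ above a threshold, $\D$ and $\Ds$ have gradients and
\begin{equation}\label{eq:gradient}
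u\cdot\nabla(\D-\Ds)(\phi)<-b.
\end{equation}
Its proof moves indefinitely in direction $u$, which these hypotheses do not guarantee to be possible within $\mathscr{F}$. We make that requirement explicit. The proof is in Appendix~\ref{ap:extent}.

\begin{proposition}[No lower bound on $\rs$]\label{prop:extent}
Suppose $\mathscr{F}$ contains a half-line $\{\phi^0+tu:t\ge0\}$, and \eqref{eq:gradient} holds on it for all large $t$. Then $\rs\to-\infty$ along this half-line.
\end{proposition}

The half-line exists in the Gaussian example of \citet{sloman24}, where $\mathscr{F}=\mathbb{R}$.

\paragraph{Correcting the nuisance prior.}
Replacing $P_{\Psi\mid\ts}$ by $\alpha Q_\Psi+(1-\alpha)P_{\Psi\mid\ts}$ changes the target likelihood to $f^{(\alpha)}=\alpha q+(1-\alpha)f$. Call its bias $\Ds(\alpha)$. Theorem~4.11 of \citet{sloman24} asserts that, under negative interference, the lower bound
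\[
L(\alpha)=-\log\bigl(\alpha+(1-\alpha)\E[f/q]\bigr)
\]
on $\Ds(\alpha)$ strictly decreases. However, $\E[f/q]=\int_{q>0}f\,d\mu$, so $L$ is identically zero whenever $q$ is everywhere positive. The intended conclusion does hold for the bias itself, as we prove in Appendix~\ref{ap:mix}.

\begin{proposition}[The bias decreases with $\alpha$]\label{prop:mix}
For $0\le\alpha_1<\alpha_2\le1$,
\[
\Ds(\alpha_2)\le\frac{1-\alpha_2}{1-\alpha_1}\,\Ds(\alpha_1).
\]
If the prior at rate $\alpha_1$ produces negative interference, then $\Ds(\alpha_2)<\Ds(\alpha_1)$.
\end{proposition}

\section{ILLUSTRATING THE RESULTS}

\paragraph{Illustrative settings.}
Both of our settings have $\ts=0$ and binary $\psi$ and $y$. The calculations are in Appendix~\ref{ap:examples}.

In the \textbf{two-point model}, $y=\theta+\psi$ modulo $2$. Under the prior, $\theta$ is uniform on $\{0,1\}$ and $\psi$ is an independent Bernoulli$(3/4)$ variable. The true nuisance distribution is Bernoulli$(s)$.

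In the \textbf{polynomial model}, $y=\psi$. Under the prior, $\theta$ is uniform on $[-1,1]$ and $P(\psi=1\mid\theta)=\frac12+\frac18(5\theta^4-3\theta^2)$. The true nuisance value is $1$.

\paragraph{Nondegeneracy is needed.}
The polynomial model has a smooth target likelihood, but $f=m$. Here $\rs=0$, while the right-hand side of \eqref{eq:bound} is negative for every $\epsilon$ with $v>0$. Thus Theorem~\ref{thm:smooth} fails without the condition $Q(f\ne m)>0$.

\paragraph{Both amendments are needed.}
In the two-point model, $\rs=s\log3-\log2$. At $s=1/2$ this is negative, although $L\equiv0$. This contradicts Theorem~4.11 of \citet{sloman24} as stated.

Now let $\mathscr{F}=\{\phi\in\mathbb{R}:\cos\phi\ge1/2\}$ and $s(\phi)=\frac12-\frac14\sin\phi$. The set is closed and has no maximum, and \eqref{eq:gradient} holds throughout it with $u=1$ and $b=1/8$. Yet $\rs\ge-\log2$. This contradicts the literal statement of their Theorem~4.8.

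\section{CONCLUSION}

The negative interference bound follows from one identity, and its slack equals the slack in its hypothesis whenever the terms are finite. Under negative interference, that hypothesis follows in turn from lower semicontinuity. The corrected companion results retain their original messages: interference can be arbitrarily severe, and mixing the nuisance prior with the truth reduces the bias.

Our analysis is limited to a fixed action and data-generating process. In particular, Theorem~\ref{thm:smooth} supplies no radius that works for all of them at once.

\appendix
\section*{Supplementary Material}
Appendix~\ref{ap:proofs} contains the four proofs, which are independent of one another. Appendix~\ref{ap:examples} verifies the examples.

\section{PROOFS OF MATHEMATICAL RESULTS}\label{ap:proofs}

\subsection{PROOF OF THEOREM \ref{thm:main}}\label{ap:main}

If $\Dt=\infty$, the right-hand side of \eqref{eq:bound} is $+\infty$. Otherwise $g>0$ almost surely, and $\E\log(f/g)=\Dt-\Ds<\infty$. Taking expectations in \eqref{eq:identity} gives
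\[
\rs=v\,(\Dt-\Ds)+\E Z\le v\,(\Dt-\Ds).
\]
The expectations can be added because neither is $+\infty$.

If both divergences are finite, then $\log(f/g)$ is integrable. The equality above then holds without Assumption~\ref{as:smooth}, which gives the converse. \qed

\subsection{PROOF OF THEOREM \ref{thm:smooth}}\label{ap:smooth}

Since $Q(f\ne m)>0$, the prior $P_\Theta$ is not the point mass at $\ts$. Hence $v>0$ for all small $\epsilon$. If $w=0$ at some radius, then $g=m$ and $Z=0$ at every smaller radius, and we are done.

Otherwise put $h_\epsilon=w^{-1}\int_{N_\epsilon}f_\theta\,P_\Theta(d\theta)$, so that $m=wh_\epsilon+vg$. The inequality $\log t\le t-1$ gives
\[
Z=w\log\frac fm+v\log\frac gm
\le w\log\frac fm+v\Bigl(\frac gm-1\Bigr)
=w\Bigl(1+\log\frac fm-\frac{h_\epsilon}{m}\Bigr).
\]
As $\rs<\infty$, the last expression has integrable positive part. So $\E Z$ exists, and
\begin{equation}\label{eq:Z}
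\E Z\le w\bigl(1+\rs-\E[h_\epsilon/m]\bigr).
\end{equation}
Now $h_\epsilon\ge\inf_{\theta\in N_\epsilon}f_\theta$, so lower semicontinuity gives $\liminf_{\epsilon\downarrow0}h_\epsilon\ge f$ almost surely. By Fatou's lemma, applied along any sequence of radii tending to zero,
\[
\liminf_{\epsilon\downarrow0}\E[h_\epsilon/m]\ge\E[f/m]>1+\rs.
\]
The last inequality is strict because $t>1+\log t$ for $t\ne1$, $Q(f\ne m)>0$ and $\rs<\infty$. The right-hand side of \eqref{eq:Z} is therefore negative for all small $\epsilon$. \qed

\subsection{PROOF OF PROPOSITION \ref{prop:extent}}\label{ap:extent}

Where the gradients exist, $\D$ and $\Ds$ are finite, so $\rs=\E[\log(q/m)-\log(q/f)]=\D-\Ds$. Let $R(t)$ be the value of $\rs$ at $\phi^0+tu$. By \eqref{eq:gradient}, there is $t_0$ with $R'(t)<-b$ for all $t\ge t_0$. The mean value theorem gives $R(t)\le R(t_0)-b(t-t_0)\to-\infty$. \qed

\subsection{PROOF OF PROPOSITION \ref{prop:mix}}\label{ap:mix}

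Put $\lambda=(1-\alpha_2)/(1-\alpha_1)\in[0,1)$. Then $f^{(\alpha_2)}=\lambda f^{(\alpha_1)}+(1-\lambda)q$, and convexity of $-\log$ gives
\[
\Ds(\alpha_2)=\E\Bigl[-\log\Bigl(\lambda\frac{f^{(\alpha_1)}}{q}+1-\lambda\Bigr)\Bigr]\le\lambda\,\Ds(\alpha_1).
\]
If $\Ds(\alpha_1)=0$, then $f^{(\alpha_1)}=q$ almost everywhere. The information gain at rate $\alpha_1$ is then a divergence, and so is nonnegative. Negative interference thus forces $\Ds(\alpha_1)>0$.

When $\Ds(\alpha_1)$ is finite, strict decrease follows from $\lambda<1$. When it is infinite, strict decrease follows from $f^{(\alpha_2)}\ge\alpha_2q$, which gives $\Ds(\alpha_2)\le-\log\alpha_2<\infty$. \qed

\section{DETAILS OF ILLUSTRATIVE EXAMPLES}\label{ap:examples}

\subsection{TWO-POINT MODEL}

We have $f(1)=3/4$, $f_1(1)=1/4$, $m(1)=1/2$ and $q(1)=s$. Hence
\[
\rs=s\log\tfrac32+(1-s)\log\tfrac12=s\log3-\log2.
\]
At $s=1/2$, this is $\log(\sqrt3/2)<0$, and $\E[f/q]=1$ gives $L\equiv0$. The published proof of Theorem~4.11 fails where it replaces $-\log\E[q/f]$ by $\log\E[f/q]$. Here those two quantities are $-\log(4/3)$ and $0$.

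For $s(\phi)=\frac12-\frac14\sin\phi$, both divergences are smooth on $\mathbb{R}$. Wherever $\cos\phi\ge1/2$,
\[
\frac{d}{d\phi}(\D-\Ds)=-\frac{\log3}{4}\cos\phi\le-\frac{\log3}{8}<-\frac18.
\]

\subsection{POLYNOMIAL MODEL}\label{ap:poly}

On $[-1,1]$, the polynomial $5\theta^4-3\theta^2$ takes values in $[-9/20,2]$, so the conditional probabilities are valid. Its antiderivative is $\theta^5-\theta^3$. This gives $m(1)=f(1)=1/2$ and $\rs=0$. We have $v>0$ exactly when $\epsilon<1$, and then
\[
g(1)=\frac12+\frac{\epsilon^3-\epsilon^5}{8(1-\epsilon)}>\frac12.
\]
Since $q(1)=1$, it follows that $\Dt=-\log g(1)<\log2=\Ds$. So \eqref{eq:bound} fails at every such radius, and $\E Z=v\log(2g(1))>0$.

Finally, append to $y$ an independent, parameter-free observation whose differential entropy is $+\infty$ or $-\infty$. All density ratios are unchanged, so \eqref{eq:bound} still fails. Both sides of the original form of the assumption now equal the same infinity. That case must therefore be excluded from any valid reading of the theorem.

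\end{document}
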